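\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\sk}[1]{[#1]_\times}

\begin{document}

\title{Global Observability of Multi-IMU Relative Localization under General Motion: Position-Sensitive Measurements and a Sharp Smoothness Threshold for Bias Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the relative localization of $N\ge2$ mobile agents, each carrying a biased IMU. For two agents with constant biases, local weak observability is known with relative position, bearing or azimuth measurements. We prove global observability, on arbitrarily short time windows, for every smooth relative pose measurement that is sensitive to relative translations. For analytic measurements this condition is also necessary. The result holds under an explicit, generic excitation of two gyroscope channels and one accelerometer channel per agent, and all biases may be unknown, sufficiently smooth functions of time. When the excitation is uniformly rough with H\"older exponent $H$, the system is observable with biases of H\"older exponent $s$ if and only if $s>H+1$. In that case the reconstruction is also H\"older stable on compact sets. For constant biases and a compact set of initial states, finitely many measurements suffice for an open dense set of motions. Finally, for two agents with position or bearing measurements, only the target needs to be excited.
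\end{abstract}

\section{Introduction}

A headset used in a car, a drone approaching a ship and a member of a robot formation all need their pose with respect to another moving body. A common design places an Inertial Measurement Unit (IMU) on every agent and corrects the integrated signals with a relative measurement. Without an external reference, that measurement must also reveal the biases of all the IMUs.

Lai, Guo and Wu~\cite{lai} proved that this Dual-IMU system is locally weakly observable when the relative position is measured. Martinelli~\cite{martinelli} had obtained the corresponding result for a bearing, and even for an azimuth alone. These results leave four questions. First, a rank test separates a state only from its neighbors, so a distant state might explain the same data. Second, it does not say which individual motions are general enough. Third, it must be repeated for each sensor. Fourth, it treats the biases as constants, although real biases drift.

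In this paper, we address the four questions together in a deterministic model. Our contributions are as follows.
\begin{itemize}
\item We give explicit definitions of general motion, which generic IMU signals satisfy. When three suitable channels of each agent are excited, we prove that any position-sensitive measurement determines, globally, the relative states of $N$ agents and all $2N$ sufficiently smooth bias signals. An analytic measurement that is not position sensitive never does so (Theorem~\ref{t:main}).
\item We find how smooth the biases must be along uniformly rough motions: they must be more than one derivative smoother than the IMU signals. Above this threshold we prove a H\"older error bound on compact sets. At or below it, no relative pose measurement gives observability (Theorem~\ref{t:sharp}).
\item For constant biases and a compact set of initial states, we show that finitely many position-sensitive measurements give a Lipschitz stable reconstruction for an open dense set of motions (Theorem~\ref{t:const}).
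\item For two agents, we characterize the analytic measurements for which the reference needs no excitation. Position and bearing qualify, and range does not (Theorem~\ref{t:rest}).
\end{itemize}

\section{Related Work}

When the ego motion of both robots is known, Trawny et al.~\cite{trawny} computed their relative pose from distances or bearings and gave conditions for local weak observability. For two unbiased IMUs, Melis et al.~\cite{melis} designed a convergent observer from position or bearing measurements under persistent excitation. They left biases to future work.

The closest works are~\cite{martinelli} and~\cite{lai}, which include all four biases of two IMUs. Besides their rank test, Lai et al.\ tabulated unobservable directions under special motions. Xia and Pei~\cite{xia} derived related null spaces for a preintegration model. We use the model of~\cite{lai}, extended to $N$ agents and to drifting biases.

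For a single agent with a camera, Hernandez et al.~\cite{hernandez} pointed out that observability is lost once the bias rates are treated as unknown inputs, and they bounded the resulting ambiguity. Our negative results are of the same kind. Our positive results show that the ambiguity disappears when the drift is sufficiently smoother than the motion.

Several of our tools come from elsewhere. Distinguishing states by Lie derivatives is the method of Hermann and Krener~\cite{hk}. Sussmann~\cite{sussmann} proved that a generic smooth input distinguishes all distinguishable states of a finite-dimensional analytic system. Combes et al.~\cite{combes} used fast oscillations of the input to expose a Lie derivative of the output. Our roughness conditions are adapted from the true roughness of Friz and Shekhar~\cite{friz} and the H\"older roughness of Hairer and Pillai~\cite{hairer}. The corresponding cases of Lemma~\ref{l:sep} are elementary versions of their Doob--Meyer and Norris lemmas. Recently, Boull\'e et al.~\cite{boulle} used nowhere differentiable inputs to identify the coefficients of analytic systems.

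The existing Dual-IMU analyses are thus either bias-free, or local and limited to constant biases, and they treat specific sensors. The results below are global and cover unknown bias functions and a whole class of sensors.

\section{Multi-IMU State Estimation}

\subsection{System State and Dynamic Model}

Agent $n\in\{1,\dots,N\}$ has pose $P_n=(C_n,p_n)\in SE(3)$ and velocity $v_n$ in a global frame with constant gravity $g$:
\begin{equation}\label{e:dyn}
\dot C_n=C_n\sk{\omega_n},\qquad \dot p_n=v_n,\qquad \dot v_n=C_na_n+g .
\end{equation}
Here $\sk{\omega}$ is the matrix of the cross product with $\omega$. The IMU reports
\begin{equation}\label{e:imu}
u_n(t)=\big(\omega_n(t)+b_{gn}(t),\ a_n(t)+b_{an}(t)\big)\in\R^6 .
\end{equation}
The symbols $P,v,b,u$ collect these quantities over all agents. The input $u$ is known and continuous on a compact time interval $I$, and its $6N$ components are called \emph{channels}.

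Agent 1 is the reference. For $n\ge2$ put $R_n=C_1^TC_n$, $r_n=C_1^T(p_n-p_1)$ and $\nu_n=C_1^T(v_n-v_1)$. Then
\begin{equation}\label{e:rel}
\dot R_n=R_n\sk{\omega_n}-\sk{\omega_1}R_n,\qquad
\dot r_n=\nu_n-\omega_1\times r_n,\qquad
\dot\nu_n=R_na_n-a_1-\omega_1\times\nu_n .
\end{equation}
The state to be estimated is $x=\big((R_n,r_n,\nu_n)_{n\ge2},\,b\big)$. For $N=2$ this is the state analyzed in~\cite[Sec.~IV]{lai}. In that case we call agent 2 the target and write $T=(R,r)=P_1^{-1}P_2$.

\subsection{Relative Measurement Model}

The measurement is $y=h(P)$, where $h$ is a smooth ($C^\infty$) vector-valued map on a nonempty open set $\U\subset SE(3)^N$. It is \emph{relative}: both $\U$ and $h$ are unchanged by a common rigid motion $P_n\mapsto EP_n$, $E\in SE(3)$. For $N=2$ this means $h=\bar h(R,r)$.

For $w=(w_1,\dots,w_N)\in\R^{3N}$, let $\partial_w$ be the derivative along the translation $p_n\mapsto p_n+\lambda w_n$. A function is \emph{flat} at a point if it vanishes there together with all its derivatives.

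\begin{definition}
The measurement is \emph{position sensitive} if, for every $P\in\U$, the function $\partial_wh$ is flat at $P$ only when $w_1=\dots=w_N$.
\end{definition}

For $N=2$, an analytic measurement on a connected domain is position sensitive exactly when $\partial\bar h/\partial r$ is not identically zero. Examples are the position $\mathbf{dp}=r$, one coordinate of $r$, the bearing $r/|r|$, an azimuth and the range $|r|$. For any $N$, the single scalar $\sum|p_i-p_j|^2$, summed over the edges of a connected graph on the agents, is position sensitive. See Appendix~A.

\subsection{Bias Model}

For $s=k+\gamma$ with an integer $k\ge0$ and $0<\gamma\le1$, let $\Lambda^s$ be the space of $C^k$ functions whose $k$-th derivative is $\gamma$-H\"older. It contains $C^{k+1}$ and is closed under products and under composition with smooth maps. The biases are unknown members of a class $\mathcal B$, which will be $\Lambda^s$, the analytic functions, or the constants.

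A \emph{window} is a compact subinterval of $I$ of positive length. A \emph{solution} on a window is a triple $(P,v,b)$ that satisfies \eqref{e:dyn}--\eqref{e:imu} with $P(t)\in\U$.

\begin{definition}
The system is \emph{globally observable along $u$ in $\mathcal B$} if, on every window, any two solutions with input $u$, biases in $\mathcal B$ and the same measurement $y(\cdot)$ have the same state $x(\cdot)$.
\end{definition}

The two solutions need not be close, and the window may be arbitrarily short. For constant biases, this property implies local weak observability in the sense of~\cite{hk}.

\section{Nonlinear Observability Analysis under General Motion}

\subsection{General Motion}

We designate $m$ channels as \emph{excited} and collect them in $u_E(t)\in\R^m$. An agent is \emph{active} if at least two of its gyroscope channels and one of its accelerometer channels are excited. A multirotor, with three body rates and a thrust, has enough inputs to be active.

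\begin{definition}\label{d:gen}
\begin{itemize}
\item[(a)] Let $\sigma=k+\gamma$ with $0<\gamma\le1$. The motion is \emph{$\sigma$-general} if $u_E\in C^k$, the other channels are in $\Lambda^{\sigma+1}$, and, for a dense set of times $t$ and all $\xi\in\R^m\setminus\{0\}$,
\begin{equation}\label{e:g1}
\sup_{t'\ne t}\frac{\big|\xi\cdot\big(u_E^{(k)}(t')-u_E^{(k)}(t)\big)\big|}{|t'-t|^\gamma}=\infty .
\end{equation}
\item[(b)] The motion is \emph{$\infty$-general} if $u_E\in C^\infty$, the other channels are analytic, and, for a dense set of times $t$ and all $\xi\ne0$,
\begin{equation}\label{e:g2}
\sup_{k\ge1}\frac{\big|\xi\cdot u_E^{(k)}(t)\big|}{(k!)^3\big(1+\max_{i<k}|u_E^{(i)}(t)|\big)^{k+1}}=\infty .
\end{equation}
\item[(c)] Let $H=k+\eta$ with $0<\eta<1$. The motion is \emph{$H$-rough} if $u_E\in\Lambda^H$, the other channels are smooth, and there is $\kappa>0$ such that, for every unit $\xi$, the oscillation of $\xi\cdot u_E^{(k)}$ on every window of length $\ell$ is at least $\kappa\ell^\eta$.
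\end{itemize}
\end{definition}

These conditions involve only the IMU signals. They do not depend on the state or on the measurement. An $H$-rough motion is $\sigma$-general for every $\sigma\in(H,k+1]$.

\begin{proposition}\label{p:gen}
Condition~\eqref{e:g1} holds on a dense set of times for a residual, hence dense, set of $u_E\in C^k(I)$. The same is true of~\eqref{e:g2} in $C^\infty(I)$. For $H=k+\eta$ and $\lambda$ large enough, adding any nonzero multiple of the vibration
\begin{equation}\label{e:weier}
W_j(t)=\sum_{l\ge1,\ l\equiv j\ (\mathrm{mod}\ m)}\lambda^{-Hl}\cos(\lambda^lt),\qquad j=1,\dots,m,
\end{equation}
to the excited channels of a smooth input gives an $H$-rough motion.
\end{proposition}

The proof is in Appendix~A.

\subsection{Global Observability}

\begin{theorem}\label{t:main}
Let $h$ be position sensitive and let all $N\ge2$ agents be active.
\begin{itemize}
\item[(a)] Along every $\sigma$-general motion, the system is globally observable in $\Lambda^{\sigma+1}$.
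\item[(b)] If $h$ is analytic, then along every $\infty$-general motion the system is globally observable in the class of analytic biases.
\end{itemize}
Conversely, if $h$ is analytic and not position sensitive, the system is not globally observable along any input, even with known biases.
\end{theorem}

With $N=2$ and constant biases, Theorem~\ref{t:main} makes the observability results of~\cite{lai} and~\cite{martinelli} global. It also shows that range alone suffices for two agents, and that a single scalar signal can determine the relative states and bias histories of an entire team.

\subsection{Smoothness Threshold and Stability}

\begin{theorem}\label{t:sharp}
Let $h$ be position sensitive, let all agents be active, and let $u$ be $H$-rough. The system is globally observable along $u$ in $\Lambda^s$ if and only if $s>H+1$.

Moreover, let $s>H+1$, and fix a window $J$, a compact set $\K\subset\U\times\R^{3N}$ and $M>0$. There are $K,\theta>0$ with the following property. Consider two solutions on $J$ with $(P,v)$ in $\K$ and with biases of $\Lambda^s$ norm at most $M$. If, in the supremum norm, both of their inputs are within $\varepsilon$ of $u$ and their measurements are within $\varepsilon$ of each other, then their states satisfy
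\begin{equation}\label{e:stab}
\sup_{t\in J}|\hat x(t)-x(t)|\le K\varepsilon^\theta .
\end{equation}
\end{theorem}

The perturbed inputs need not be rough. Hence~\eqref{e:stab} covers bounded IMU and measurement errors, as well as band-limited truncations of~\eqref{e:weier}. We do not claim that the exponent $\theta$ is optimal.

\subsection{Constant Biases and Finitely Many Measurements}

With constant biases, roughness is not needed. Write $y(t;x)$ for the measurement produced by the initial state $x$.

\begin{theorem}\label{t:const}
Let $h$ be position sensitive, let the biases be constant, and let $\mathcal X$ be a compact set of initial states. Fix an integer $k\ge0$, and let $\mathcal V$ be the open set of inputs $u\in C^k(I;\R^{6N})$ for which all trajectories from $\mathcal X$ remain in $\U$. For every $u$ in an open dense subset of $\mathcal V$, there are times $t_1,\dots,t_L$ and a constant $K$ such that
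\begin{equation}\label{e:lip}
|\hat x-x|\le K\max_{l\le L}|y(t_l;\hat x)-y(t_l;x)|\qquad\text{for all }x,\hat x\in\mathcal X .
\end{equation}
\end{theorem}

In particular, the polynomial inputs satisfying~\eqref{e:lip} are dense in $\mathcal V$. Appendix~D proves the positive statements of this section, using the lemmas in Appendices~B and~C. Appendix~E proves the negative ones.

\section{Observability and Unobservable Directions under Special Motions}

\subsection{A Reference Agent without Excitation}

A vehicle may be parked or driving smoothly while a headset moves inside it. Let $N=2$. We call the measurement \emph{frame fixing} if, for $T,\hat T$ in its domain, the function $G\mapsto\bar h(\hat TG)-\bar h(TG)$ is flat at the identity of $SE(3)$ only when $\hat T=T$. For analytic $\bar h$, this says that no rigid motion $E\ne\mathrm{Id}$ satisfies $\bar h(EZ)=\bar h(Z)$ on a nonempty open set of poses $Z$. Position and bearing are frame fixing, and range is not (Appendix~A).

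\begin{theorem}\label{t:rest}
Let $N=2$, let $h$ be frame fixing, and let the target be active. Then conclusions (a) and (b) of Theorem~\ref{t:main} hold even if no channel of the reference is excited. Conversely, if $h$ is analytic and not frame fixing, and the reference is at rest, then no motion of the target makes the system globally observable with constant biases.
\end{theorem}

Thus three excited channels suffice with position or bearing measurements. The reference may follow any motion whose IMU signals lie in the bias class.

\subsection{Unobservable Directions at the Threshold}

Two ambiguities appear when the motion is too smooth for the bias class. Both are exact families of solutions of the nonlinear system, constructed in Appendix~E.

\begin{itemize}
\item The composite accelerometer drift:
\begin{itemize}
\item[-] \textit{Physical Quantity:} The change $b_{an}\mapsto b_{an}+C_n^Tw$ for all $n$, with a constant $w\in\R^3$.
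\item[-] \textit{Sufficient Conditions:} $u\in\Lambda^H$ and $\mathcal B=\Lambda^{H+1}$ for some $H>0$, with any relative measurement.
\item[-] \textit{Interpretation:} An acceleration common to all agents does not affect the relative poses. The attitudes are one derivative smoother than the gyroscope signals, so biases in $\Lambda^{H+1}$ can imitate it. This is the time-varying form of the direction $\mathbf b_{a+}$ of~\cite{lai}.
\end{itemize}
\item The rotation about the line of sight:
\begin{itemize}
\item[-] \textit{Physical Quantity:} The change $R\mapsto\exp(\vartheta\sk{r/|r|})R$, for any constant angle $\vartheta$, coupled with changes of the velocity and the biases.
\item[-] \textit{Sufficient Conditions:} $u\in\Lambda^H$, $\mathcal B=\Lambda^{H+1}$ and $N=2$, with only $\mathbf{dp}$ measured and $r$ nowhere zero.
\item[-] \textit{Interpretation:} This rotation changes the predicted acceleration only across the line of sight. A drifting reference gyroscope bias cancels the change through the Euler acceleration. Hence, with $\mathbf{dp}$, the threshold $H+1$ is sharp for the relative orientation itself.
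\end{itemize}
\end{itemize}

\section{Conclusions}

Under general motion with all agents active, every position-sensitive measurement makes the multi-IMU system globally observable with sufficiently smooth drifting biases. No other analytic relative pose measurement does. Along $H$-rough motions, the required smoothness is exactly $s>H+1$. Sample paths of a random-walk bias lie below this threshold, so the positive results do not apply to them. Our motion conditions are sufficient and are not claimed to be necessary. The optimal stability exponent and the design of a matching estimator are left open.

\section{Appendix}

Throughout, $e_1,e_2,\dots$ are standard basis vectors, and the constant $K$ may change from line to line.

\subsection*{Appendix A: Examples of Measurements and General Motions}

\subsubsection*{1) Measurements}
For $N=2$, use the coordinates $(C_1,p_1,R,r)$. Then $\partial_wh=(\partial\bar h/\partial r)\,\zeta$ with $\zeta=C_1^T(w_2-w_1)$. One differentiation in $C_1$ replaces $\zeta$ by $\zeta\times e_j$, and these vectors together with $\zeta$ span $\R^3$ when $w_1\ne w_2$. In that case $\partial_wh$ is flat exactly where $\partial\bar h/\partial r$ is flat. An analytic function on a connected domain is flat somewhere only if it is zero. This gives the criterion for two agents. For the sum of squared ranges, $\partial_w\partial_wh=2\sum|w_i-w_j|^2$, which vanishes on a connected graph only if all $w_n$ agree.

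Now suppose that $\bar h(EZ)=\bar h(Z)$ on an open set, with $E=(Q,d)$. For position or bearing, $(Qr+d)\times r=0$ on an open set of $r$, hence for all $r$. The linear part gives $d=0$. The quadratic part makes every vector an eigenvector of $Q\in SO(3)$, so $Q=\mathrm{Id}$. Both measurements are therefore frame fixing. Range is invariant under every $E=(Q,0)$.

\subsubsection*{2) Proof of Proposition~\ref{p:gen}}
Fix a rational time $t$ interior to $I$ and an integer $L$. Let $O_{t,L}$ be the set of signals for which the supremum in~\eqref{e:g1}, respectively~\eqref{e:g2}, exceeds $L$ for every unit $\xi$. It is open by compactness of the unit sphere. By Baire's theorem it suffices to show that it is dense. Note that every unit $\xi$ has a component with $|\xi_j|\ge m^{-1/2}$.

For~\eqref{e:g1}, let $\epsilon>0$ and choose distinct times $t_1,\dots,t_m\ne t$ so close to $t$ that
\[
|u_E^{(k)}(t_j)-u_E^{(k)}(t)|+L|t_j-t|^\gamma<\epsilon m^{-1/2}.
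\]
Add to $u_E^{(k)}$ a continuous function of supremum norm $\epsilon$ that equals $0$ at $t$ and $\epsilon e_j$ at $t_j$. After $k$ integrations, this is a perturbation of size $O(\epsilon)$ in $C^k$ that lands in $O_{t,L}$.

For~\eqref{e:g2}, let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. For $a\in\R^m$, adding $a\,(t'-t)^k\chi((t'-t)/\ell)$ changes only the $k$-th derivative at $t$, by $k!\,a$. The added function tends to $0$ in $C^{k-1}$ as $\ell\to0$. Choose $k_1<\dots<k_m$. For $j=1,\dots,m$ in turn, make $u_E^{(k_j)}(t)$ a multiple of $e_j$ whose length exceeds $L\sqrt m$ times the corresponding denominator in~\eqref{e:g2}. Later steps do not affect earlier quotients, so the result lies in $O_{t,L}$. Since $k_1$ is arbitrary, $O_{t,L}$ is dense in $C^\infty$.

For~\eqref{e:weier}, the $l$-th term of $W^{(k)}$ has amplitude $\lambda^{-\eta l}$ and frequency $\lambda^l$. Splitting the sum where $\lambda^l|t'-t|$ passes $1$ shows that $W\in\Lambda^H$. Given a unit $\xi$, let $\xi_j$ be a component of largest modulus, and let $l\equiv j\pmod m$. On a window of length $2\pi\lambda^{-l}$, the $l$-th term of $\xi\cdot W^{(k)}$ has oscillation $2|\xi_j|\lambda^{-\eta l}$. The lower and higher terms together have oscillation at most
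\[
|\xi_j|\lambda^{-\eta l}\Big(\frac{2\pi}{\lambda^{1-\eta}-1}+\frac{2}{\lambda^\eta-1}\Big)\le|\xi_j|\lambda^{-\eta l}
\]
when $\lambda$ is large. For small $\ell$, the least such $l$ with $2\pi\lambda^{-l}\le\ell$ satisfies $2\pi\lambda^{-l}\ge\lambda^{-m}\ell$. This gives an oscillation of at least $\kappa\ell^\eta$ on every window of small length $\ell$. A smooth signal changes the oscillation by only $O(\ell)$. Longer windows contain short ones, so they are covered after decreasing $\kappa$. \qed

\subsection*{Appendix B: Separation of the Input Terms}

Consider two solutions $(P,v,b)$ and $(\hat P,\hat v,\hat b)$ on a window $J$, with the same input. Subtract each unexcited channel from the input and from the corresponding component of both biases. This preserves \eqref{e:dyn}--\eqref{e:imu}, the bias class and $\hat b-b$. We may therefore assume that the unexcited channels are zero.

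Let $z=(P,v,b,\hat P,\hat v,\hat b)$. Since \eqref{e:dyn}--\eqref{e:imu} are affine in the input, the chain rule gives, for every smooth scalar function $\phi$,
\begin{equation}\label{e:chain}
\frac{d}{dt}\phi(z)=c_0+c\cdot u_E .
\end{equation}
Here $c$ is a smooth function of $z$, and the \emph{input-free term} $c_0$ is a smooth function of $z$ and the two bias rates. We define the relation $F\approx0$ in three settings.
\begin{itemize}
\item[(S1)] The motion is $\sigma$-general and the biases are in $\Lambda^{\sigma+1}$. Then $F\approx0$ means $F=0$ on $J$.
\item[(S2)] The motion is $\infty$-general, and the biases and all functions $\phi$ considered are analytic. Again $F\approx0$ means $F=0$ on $J$.
\item[(S3)] The motion is $H$-rough and $\sigma=k+\gamma\in(H,k+1]$. We consider a family of pairs of solutions, each pair with a number $\varepsilon\in(0,1]$. The poses and velocities stay in a fixed compact subset of $\U\times\R^{3N}$, and the biases are uniformly bounded in $\Lambda^{\sigma+1}$. Then $F\approx0$ means $\sup_J|F|\le K\varepsilon^\theta$, with $K,\theta>0$ uniform over the family.
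\end{itemize}
In each setting, the relation is preserved by sums and by multiplication with bounded functions (uniformly bounded in (S3)). It applies to vectors and matrices entry by entry.

\begin{lemma}\label{l:sep}
In each setting, $\phi(z)\approx0$ implies $c\approx0$ and $c_0\approx0$.
\end{lemma}

\begin{proof}
Put $F=\phi(z)$. In (S1) and (S3), $u\in C^k$ and $b\in C^{k+1}$, so~\eqref{e:dyn} gives $z\in C^{k+1}\subset\Lambda^\sigma$. The bias rates are also in $\Lambda^\sigma$. Hence $c_0,c\in\Lambda^\sigma$, with uniform bounds in (S3). Differentiating~\eqref{e:chain} $k$ times gives
\[
F^{(k+1)}=c\cdot u_E^{(k)}+\Big(c_0^{(k)}+\sum_{i=1}^k\binom ki c^{(i)}\cdot u_E^{(k-i)}\Big).
\]
Both $c$ and the term in parentheses are $\gamma$-H\"older, and $u_E^{(k)}$ is bounded. Therefore
\begin{equation}\label{e:incr}
\big|c(t)\cdot\big(u_E^{(k)}(t')-u_E^{(k)}(t)\big)\big|\le2\|F^{(k+1)}\|_\infty+K|t'-t|^\gamma,\qquad t,t'\in J .
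\end{equation}

\emph{Setting (S1).} Here $F=0$. If $t$ is interior to $J$, then~\eqref{e:incr} makes the supremum in~\eqref{e:g1} finite for $\xi=c(t)$, since times outside $J$ stay away from $t$. So $c=0$ on a dense subset of $J$, hence on $J$. Then~\eqref{e:chain} gives $c_0=0$.

\emph{Setting (S3).} By~\eqref{e:chain}, $F$ is uniformly bounded in $\Lambda^{H+1}$. The standard interpolation inequality
\[
\|F^{(i)}\|_\infty\le K\|F\|_\infty^{1-i/(H+1)}\|F\|_{\Lambda^{H+1}}^{i/(H+1)},\qquad i\le k+1,
\]
gives $\|\dot F\|_\infty+\|F^{(k+1)}\|_\infty\le K\varepsilon^{\theta}$ for some $\theta>0$. For $0<\ell\le|J|$, apply Definition~\ref{d:gen}(c) to a subwindow of $J$ of length $\ell$ that contains $t$. With~\eqref{e:incr} we obtain
\[
\tfrac12\kappa\ell^\eta|c(t)|\le K(\varepsilon^\theta+\ell^\gamma).
\]
The choice $\ell=|J|\varepsilon^{\theta/\gamma}$ yields $|c(t)|\le K\varepsilon^{\theta(1-\eta/\gamma)}$. Since $\eta<\gamma$, we have $c\approx0$, and then $c_0=\dot F-c\cdot u_E\approx0$.

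\emph{Setting (S2).} Regard the biases as given analytic functions of $t$. Then $(t,P,v,\hat P,\hat v)$ follows a field $X_0+\sum_{j=1}^m u_{E,j}X_j$ with analytic $X_0,\dots,X_m$, and $c_j=X_j\phi$. Put $u_{E,0}=1$.

By induction, $F^{(i)}$ is a sum of terms of the following form: a function $X_{j_1}\cdots X_{j_q}\phi$ with $q\le i$, multiplied by $q$ derivatives of the $u_{E,j}$ of total order $i-q$. Differentiating one such term produces at most $m+1+i$ terms. So $F^{(k+1)}$ has at most $(m+1)^{k+1}(k+1)!$ terms. For $k\ge1$, those containing a $k$-th derivative of the input sum to $c\cdot u_E^{(k)}$.

At a fixed interior time $t$, Cauchy's estimates on $q$ nested polydiscs give $|X_{j_1}\cdots X_{j_q}\phi|\le K^{q+1}q!$. As $F^{(k+1)}=0$, we conclude that
\[
|c(t)\cdot u_E^{(k)}(t)|\le K^{k+1}\big((k+1)!\big)^2\Big(1+\max_{i<k}|u_E^{(i)}(t)|\Big)^{k+1},
\]
with $K$ independent of $k$. The supremum in~\eqref{e:g2} is thus finite for $\xi=c(t)$. As in (S1), $c=0$ and $c_0=0$.
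\end{proof}

\subsection*{Appendix C: Recovery of the Relative Poses from Derivatives of the Measurement}

Let $A_{nj}$ be the derivative along $C_n\mapsto C_n\exp(\lambda\sk{e_j})$, and let $B_{nj}$ be the derivative along $p_n\mapsto p_n+\lambda C_ne_j$. These $6N$ vector fields form a left-invariant frame on $SE(3)^N$. For distinct $i,j,l\in\{1,2,3\}$,
\begin{equation}\label{e:br}
[A_{ni},A_{nj}]=\pm A_{nl},\qquad [A_{ni},B_{nj}]=\pm B_{nl}.
\end{equation}
We write $V^\alpha$ for a product of $|\alpha|\ge0$ of these fields. A function $f$ is flat at $P$ exactly when all $V^\alpha f(P)$ vanish.

\begin{lemma}\label{l:rig}
Let $h$ be position sensitive and let $\K_0\subset\U$ be compact. There are $q$ and $K$ such that, for all $P,\hat P\in\K_0$,
\begin{equation}\label{e:rig}
\max_n\big|\hat P_1^{-1}\hat P_n-P_1^{-1}P_n\big|\le K\mu,\qquad
\mu:=\max_{|\alpha|\le q+1}\big|V^\alpha h(\hat P)-V^\alpha h(P)\big| .
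\end{equation}
\end{lemma}

\begin{proof}
For each $P\in\K_0$ and each unit $w$ with $w_1=0$, some $V^\alpha\partial_wh(P)$ is nonzero. By compactness and linearity in $w$, there are $q$ and $K$ such that
\begin{equation}\label{e:sens}
|w|\le K\max_{|\alpha|\le q}|V^\alpha\partial_wh(P)|\qquad\text{whenever }P\in\K_0\text{ and }w_1=0 .
\end{equation}

Put $D_n=P_1\hat P_1^{-1}\hat P_nP_n^{-1}=(Q_n,d_n)$. These elements are uniformly bounded, and $D_1=\mathrm{Id}$. For $Z$ near $P$, define
\[
h_D(Z)=h(D_1Z_1,\dots,D_NZ_N),\qquad \Phi=h_D-h .
\]
The configuration $(D_nP_n)_n$ differs from $\hat P$ by a common rigid motion. Since $h$ is relative and the frame is left-invariant, $V^\alpha h_D(P)=V^\alpha h(\hat P)$. Hence $|V^\alpha\Phi(P)|\le\mu$ for $|\alpha|\le q+1$.

For $\beta\in\R^{3N}$, let $\rho_\beta$ be the vector field that rotates the pose $Z_n$ about the global origin with angular velocity $\beta_n$. Fix a unit vector $e\in\R^3$ and put
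\[
\beta_n=Q_n^Te,\qquad \beta_n'=\beta_n-e,\qquad w_n=Q_n^T(e\times d_n).
\]
Note that $\beta_1'=w_1=0$. The field $\partial_\beta$ translates every $D_nZ_n$ with the same velocity $e$. The field $\rho_\beta+\partial_w$ rotates every $D_nZ_n$ about the origin with the same angular velocity $e$. Both fields therefore annihilate $h_D$. Since $h$ is annihilated by common translations and rotations, it follows that
\begin{equation}\label{e:two}
\partial_{\beta'}h=-\partial_\beta\Phi,\qquad
\partial_wh=-(\rho_\beta+\partial_w)\Phi-\rho_{\beta'}h .
\end{equation}

The fields $\partial_\beta$, $\partial_w$, $\rho_\beta$ and $\rho_{\beta'}$ are combinations of the frame fields, with smooth coefficients that are linear in the subscript. Apply $V^\alpha$ with $|\alpha|\le q$ to~\eqref{e:two}, evaluate at $P$, and use~\eqref{e:sens}. The first identity gives $|\beta'|\le K\mu$. The second then gives $|w|\le K(\mu+|\beta'|)\le K\mu$.

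As $e$ is arbitrary, $|Q_n-\mathrm{Id}|+|d_n|\le K\mu$. Finally, $\hat P_1^{-1}\hat P_n-P_1^{-1}P_n=P_1^{-1}(D_n-\mathrm{Id})P_n$ as $4\times4$ matrices, which proves~\eqref{e:rig}.
\end{proof}

\subsection*{Appendix D: Proof of Observability}

For a function $f$ of one solution, let $\Delta f$ be its value on the second solution minus its value on the first. In any of the settings (S1)--(S3), with $h$ position sensitive and all agents active, we show that
\begin{equation}\label{e:goal}
\Delta h\approx0\quad\Longrightarrow\quad\Delta x\approx0 .
\end{equation}
In (S2) we assume that $h$ is analytic, so that every function used below is analytic. Lemma~\ref{l:sep} is applied only to functions of $z$, never to functions of the bias rates. This is why biases in $\Lambda^{\sigma+1}$ suffice, however many derivatives of $h$ are needed.

\subsubsection*{1) Relative Poses}
Call a smooth function $f$ on $\U$ (analytic in (S2)) \emph{matched} if $\Delta f\approx0$. Let $u_{gn,j}$ be the $j$-th gyroscope channel of agent $n$. Along a solution,
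\[
\frac{d}{dt}f(P)=\Gamma+\sum_{n,j}(A_{nj}f)\,u_{gn,j},\qquad
\Gamma=\sum_n\nabla_{p_n}f\cdot v_n-\sum_{n,j}(A_{nj}f)\,b_{gn,j}.
\]
Let $f$ be matched. Lemma~\ref{l:sep} with $\phi=\Delta f$ shows that $\Delta\Gamma\approx0$, and that $A_{nj}f$ is matched for each excited gyroscope channel $(n,j)$.

The function $\Delta\Gamma$ depends only on $z$, so Lemma~\ref{l:sep} applies to it as well. The accelerometer channels enter $\dot\Gamma$ only through $\dot v_n$, and the coefficient of channel $(n,j)$ is $\nabla_{p_n}f\cdot C_ne_j=B_{nj}f$. Thus $B_{nj}f$ is matched for each excited accelerometer channel $(n,j)$.

The matched functions form a vector space. It is invariant under the fields of the excited channels, and therefore under their iterated commutators. By~\eqref{e:br}, two fields $A_{ni}$ and one field $B_{nj}$ generate all six fields of agent $n$. So the space is invariant under all fields of every active agent.

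The components of $h$ are matched and all agents are active. Hence $\Delta(V^\alpha h)\approx0$ for every $\alpha$. Apply Lemma~\ref{l:rig} to a compact set containing both pose trajectories. It involves only finitely many $\alpha$, and gives
\begin{equation}\label{e:pose}
\Delta R_n\approx0,\qquad\Delta r_n\approx0\qquad(n\ge2).
\end{equation}

\subsubsection*{2) Biases and Relative Velocities}
Fix $n\ge2$. Let $(\delta_1,\delta_n)$ be either $(\Delta b_{g1},\Delta b_{gn})$ or $(\Delta b_{a1},\Delta b_{an})$. We claim that
\begin{equation}\label{e:claim}
\delta_1-R_n\delta_n\approx0\quad\Longrightarrow\quad\delta_n\approx0\ \text{ and }\ \delta_1\approx0 .
\end{equation}
Indeed, by~\eqref{e:rel}, the coefficient of $u_{gn,j}$ in the derivative of $\delta_1-R_n\delta_n$ is $-R_n(e_j\times\delta_n)$. Lemma~\ref{l:sep} gives $e_j\times\delta_n\approx0$ for two values of $j$. Hence $\delta_n\approx0$, and then $\delta_1\approx0$.

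Apply Lemma~\ref{l:sep} to $\Delta R_n$. Its input-free term is $\Delta\big(\sk{b_{g1}}R_n-R_n\sk{b_{gn}}\big)$. Using $\Delta R_n\approx0$ and $R\sk{\delta}=\sk{R\delta}R$, we get $\Delta b_{g1}-R_n\Delta b_{gn}\approx0$. By~\eqref{e:claim}, $\Delta b_{g1}\approx0$ and $\Delta b_{gn}\approx0$.

Next apply the lemma to $\Delta r_n$. Its input-free term is $\Delta(\nu_n+b_{g1}\times r_n)$, so $\Delta\nu_n\approx0$.

Finally apply it to $\Delta\nu_n$. Its input-free term is $\Delta(b_{a1}-R_nb_{an}+b_{g1}\times\nu_n)$, so $\Delta b_{a1}-R_n\Delta b_{an}\approx0$. By~\eqref{e:claim}, $\Delta b_{a1}\approx0$ and $\Delta b_{an}\approx0$.

This proves~\eqref{e:goal}. Note that this second part used only~\eqref{e:pose} and the gyroscope excitation of the agents $n\ge2$.

\subsubsection*{3) Theorems~\ref{t:main}, \ref{t:sharp} and~\ref{t:rest}}
Parts (a) and (b) of Theorem~\ref{t:main} are~\eqref{e:goal} in (S1) and (S2).

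For Theorem~\ref{t:sharp} with $s>H+1$, take $\sigma=\min(s-1,k+1)$. Then the motion is $\sigma$-general and $\Lambda^s\subset\Lambda^{\sigma+1}$, which gives observability. It suffices to prove~\eqref{e:stab} for small $\varepsilon$, because the states are bounded. Replace each solution by the one with the same initial pose, initial velocity and biases, but with input exactly $u$. By Gr\"onwall's inequality, the trajectories move by at most $K\varepsilon$. They thus stay in a fixed compact subset of $\U\times\R^{3N}$, and their measurements differ by at most $K\varepsilon$. Now~\eqref{e:goal} in (S3) gives~\eqref{e:stab}.

For Theorem~\ref{t:rest}, the argument of part 1) gives $\Delta(V^\alpha h)=0$ for all products of the six fields of the target. These fields are the derivatives along $T\mapsto TG$. Hence, at every time, $G\mapsto\bar h(\hat TG)-\bar h(TG)$ is flat at the identity. Since $h$ is frame fixing, $\hat T=T$. This is~\eqref{e:pose}, and part 2) applies unchanged. \qed

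\subsubsection*{4) Theorem~\ref{t:const}}
Let $u\in\mathcal V$ be $(k+1)$-general with all channels excited. Such inputs are dense in $\mathcal V$ by Proposition~\ref{p:gen}. It suffices to show that every input near $u$ satisfies an inequality~\eqref{e:lip}.

By Theorem~\ref{t:main}(a), the map $x\mapsto y(\cdot\,;x)$ is injective. Its differential is injective too. To see this, let $z$ consist of one solution and a solution of its variational equations, and read $\Delta f$ as the first variation of $f$. The equations for $z$ are again smooth and affine in $u$, so~\eqref{e:chain} and the proof of Lemma~\ref{l:sep} in (S1) are unchanged. The operation $\Delta$ is linear, commutes with $d/dt$, annihilates $u$ and obeys the product rule. Inequality~\eqref{e:rig} holds for first variations, by taking $\hat P\to P$ along a curve and dividing by its parameter. Parts 1) and 2) therefore show that $\Delta y=0$ forces $\Delta x=0$.

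Let $(t_l)$ be a dense sequence in $I$. If the claim fails, there are inputs $u_i\to u$ and states $x_i\ne\hat x_i$ in $\mathcal X$ such that, for the input $u_i$,
\[
|y(t_l;\hat x_i)-y(t_l;x_i)|<|\hat x_i-x_i|/i\qquad\text{for all }l\le i .
\]
Pass to a subsequence with $x_i\to x$ and $\hat x_i\to\hat x$. Both $y(t;x)$ and its differential in $x$ are jointly continuous in the state and the input. If $x\ne\hat x$, these two states give the same measurement along $u$, contradicting injectivity. If $x=\hat x$, then in a chart the normalized differences $\hat x_i-x_i$ accumulate at a unit vector. The differential of $y(t_l;\cdot)$ at $x$ annihilates this vector for every $l$, and hence at every time. This contradicts the injectivity of the differential. \qed

\subsection*{Appendix E: Proof of Unobservable Directions}

\subsubsection*{1) Converse of Theorem~\ref{t:main}}
Suppose that $\partial_wh$ is flat at $P^0$ and that the $w_n$ are not all equal. By analyticity, $\partial_wh=0$ near $P^0$. For any input and biases, take a solution starting at $P^0$ and replace $p_n$ by $p_n+\lambda w_n$. This is another solution, with different relative positions. For small $\lambda\ne0$, it has the same measurement on a short window.

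\subsubsection*{2) Converse of Theorem~\ref{t:rest}}
There is $E\ne\mathrm{Id}$ with $\bar h(EZ)=\bar h(Z)$ for $Z$ near some $T^0$. Let the reference rest at $P_1$ and let the target start at $P_1T^0$. Keep the trajectory and biases of the target, and let the reference rest at $\hat P_1=P_1E^{-1}$ instead. Its IMU signal is unchanged if we add the constant $(\hat C_1-C_1)^Tg$ to $b_{a1}$. The relative pose becomes $ET\ne T$, and the measurement is unchanged on a short window.

\subsubsection*{3) The Composite Accelerometer Drift}
Let $u\in\Lambda^H$ and $b\in\Lambda^{H+1}$ on a window starting at $t_0$. Then $\omega_n,a_n\in\Lambda^H$, and~\eqref{e:dyn} gives $C_n\in\Lambda^{H+1}$. Keep the attitudes and gyroscope biases, and set
\[
\hat b_{an}=b_{an}+C_n^Tw,\qquad \hat v_n=v_n-(t-t_0)w,\qquad \hat p_n=p_n-\tfrac12(t-t_0)^2w .
\]
This is a solution with the same input and the same relative poses, and its biases lie in $\Lambda^{H+1}$. Since $\Lambda^{H+1}\subset\Lambda^s$ for $s\le H+1$, taking $w\ne0$ proves the ``only if'' part of Theorem~\ref{t:sharp}.

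\subsubsection*{4) The Rotation about the Line of Sight}
Keep the assumptions of part 3), with $N=2$. Put $p=p_2-p_1$, which is nowhere zero, and $f_n=C_na_n\in\Lambda^H$. Then $\ddot p=f_2-f_1$, so $p$ and $Q=\exp(\vartheta\sk{p/|p|})$ lie in $\Lambda^{H+2}$. Define $\psi\in\Lambda^{H+1}$ and the rotation $S\in\Lambda^{H+2}$ by
\[
\dot\psi=\frac{p\times(Qf_2-f_2)}{|p|^2},\quad\psi(t_0)=0,\qquad\qquad \dot S=S\sk{\psi},\quad S(t_0)=\mathrm{Id}.
\]
The vector $Qf_2-f_2$ is orthogonal to $p$, so $\dot\psi\times p=Qf_2-f_2$.

Set $\hat C_1=SC_1$ and $\hat C_2=SQC_2$. Obtain $\hat p_2$ by integrating~\eqref{e:dyn} with $\hat a_2=a_2$, and put $\hat p_1=\hat p_2-Sp$. Then
\[
\hat r=\hat C_1^TSp=r,\qquad \hat R=C_1^TQC_2=\exp(\vartheta\sk{r/|r|})R .
\]
The new angular velocities are $\hat\omega_1=\omega_1+C_1^T\psi$ and $\hat\omega_2=\omega_2+C_2^T\psi_2$, where $\sk{\psi_2}=(SQ)^T\frac{d}{dt}(SQ)\in\Lambda^{H+1}$. The new specific force of the reference satisfies
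\begin{align*}
\hat C_1\hat a_1&=SQf_2-S\big(\ddot p+\dot\psi\times p+2\psi\times\dot p+\psi\times(\psi\times p)\big)\\
&=S\big(f_1-2\psi\times\dot p-\psi\times(\psi\times p)\big).
\end{align*}
Hence $\hat a_1-a_1=-C_1^T\big(2\psi\times\dot p+\psi\times(\psi\times p)\big)\in\Lambda^{H+1}$.

All the differences $\hat\omega_n-\omega_n$ and $\hat a_n-a_n$ thus lie in $\Lambda^{H+1}$. Subtracting them from the biases gives a solution with the same input, the same $\mathbf{dp}$, biases in $\Lambda^{H+1}$, and the rotated relative orientation. \qed

\end{document}
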